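\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{How Many Nested Averages Does an Interaction Decomposition Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
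\maketitle

\begin{abstract}
An interaction decomposition (ID), in the sense of Iwasawa and Matsumori, splits a prediction function into terms that survive a second decomposition unchanged and that agree with partial dependence (PD) when the features are independent. We study the depth of an ID: the number of independent feature vectors needed to estimate its terms, up to additive constants, without bias under every feature distribution. The known PD-based ID has depth $d-1$ for $d$ features. Using one fixed reference point, we construct an ID of depth at most five for every $d$. We prove that five is optimal for all sufficiently large $d$ if the features are binary, or if the terms are fixed linear combinations of averaged predictions at recombined feature values. Among IDs that do not consult the model at feature values that never occur, the least depth is exactly $\lceil\log_2 d\rceil$. For fixed $d$ and $N$ background observations, the two constructions lower the number of model evaluations from order $N^{d-1}$ to $O(N^5)$ and $O(N^{\lceil\log_2 d\rceil})$, centering excluded.
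\end{abstract}

\section{Introduction}\label{sec_intro}
This paper concerns the cost of separating main effects from interaction effects when the features are dependent. Iwasawa and Matsumori \cite{IM} listed six requirements for such a separation, motivated by accumulated local effects \cite{AZ} (ALE), and called a method that meets them an interaction decomposition (ID). They showed that the usual decomposition built from partial dependence \cite{Friedman} (PD) is not an ID, since its terms can change when they are decomposed again. They repaired it by a recursion, obtaining the PD-based proper decomposition.

The repair is expensive. Up to a constant, each term of the usual decomposition is a single average over the data, whereas the recursion adds one nested average for each order of interaction. We ask how many of these averages the requirements themselves force. To compare methods independently of how they are written, we use the degree of a statistical functional in the sense of Halmos \cite{Halmos}, and we call the resulting quantity the depth.

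PD-based proper has depth $d-1$ for $d$ features. We construct an ID of depth at most five in every dimension. For large $d$, we prove that no ID for binary features has depth four or less. The construction evaluates the model at coordinates of a fixed reference point. If a method may not consult the model at feature values that never occur, the optimal depth is instead exactly $\lceil\log_2 d\rceil$.

The closest earlier work is \cite{IM}, which does not consider cost. Decompositions generated by commuting projections, including the anchored and ANOVA decompositions, are treated by Kuo et al.\ \cite{KSWW}. The usual PD-based decomposition is studied by Hiabu et al.\ \cite{Hiabu}, and Liu et al.\ \cite{Liu} compute it quickly for tree models. Uribarri and Matakos \cite{UM} bound the number of feature coalitions needed for exact Shapley values and interaction indices. Under marginal imputation, those quantities are single averages over the background data, so nesting does not arise. We know of no earlier ID of bounded depth and of no earlier lower bound on depth.

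Section \ref{sec_form} recalls the ID requirements and defines depth. Section \ref{sec_thm} states the two theorems and the proposition behind their lower bounds. Section \ref{sec_ex} examines existing methods and constructs the new ones. Section \ref{sec_proof} proves the proposition, and Section \ref{sec_concl} lists what remains open.

\section{Formulation}\label{sec_form}
\subsection{Notations and Assumptions}
We keep close to the notation of \cite{IM}, but we let the feature distribution vary.
\begin{itemize}
\item $D:=\{1,\ldots,d\}$ with $d\ge2$, and $[n]:=\{1,\ldots,n\}$. The symbol $\subset$ denotes strict inclusion.
\item The feature space is $\cX=\prod_{j\in D}\cX_j$, where each $\cX_j\subseteq\mathbb{R}$ is compact and has at least two points. The feature vector $\bX$ has an arbitrary distribution $\mu$ on $\cX$, and $\bX^1,\bX^2,\ldots$ are independent draws from $\mu$.
\item $V_J$ is the space of bounded Borel functions on $\cX$ that depend only on $\bx_J$, and $V_{\le k}:=\sum_{|J|\le k}V_J$. Functions are compared pointwise. Composition of operators is written as a product.
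\item $\E(g):=\E[g(\bX)]$ and $\E_{\bX_{\setminus J}}(g)(\bx):=\E[g(\bx_J,\bX_{D\setminus J})]$. The operator $\E_j$ averages over $X_j$ alone.
\item For $\by\in\cX$, let $\cE_j^{\by}(g):=g|_{x_j=y_j}$. These operators commute for distinct $j$, and $\cE_j^{\by}\cE_j^{\by'}=\cE_j^{\by'}$.
\item $\partial g/\partial\bx_J=0$ means that $\prod_{j\in J}(I-\cE_j^{\by})(g)=0$ for all $\by$. Expanding the product shows that this is equivalent to $g\in\sum_{K\not\supseteq J}V_K$.
\item The anchored decomposition at $\by$ \cite{KSWW} and its average are
\[
\cR_J^{\by}:=\prod_{j\in J}(I-\cE_j^{\by})\prod_{j\notin J}\cE_j^{\by},
\qquad \cN_J:=\int\cR_J^{\by}\,\mu(d\by).
\]
Each family sums to $I$. Its $J$th member maps into $V_J$ and annihilates $V_K$ for $K\not\supseteq J$. The $\cR_J^{\by}$ are moreover idempotents with pairwise products zero.
\end{itemize}

\subsection{Requirements of Interaction Decomposition}
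A \emph{method} assigns to every $\mu$ a family of linear operators $\cH_J:V_D\to V_J$, $J\subseteq D$. The \emph{order} of the term $\cH_J$ is $|J|$. A method is an ID if the following requirements of \cite{IM} hold for every $\mu$.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P1)] Unbiasedness: $\cH_\emptyset=\E$, and $\E\cH_J=0$ for nonempty $J$.
\item[(P2)] Relevance: $\cH_J(g)=0$ whenever $\partial g/\partial\bx_J=0$.
\item[(P3)] Lean Decomposability: $\sum_{K\subseteq J}\cH_K$ is the identity on $V_J$.
\item[(P4)] Idempotence: $\cH_J^2=\cH_J$.
\item[(P5)] Operational Orthogonality: $\cH_K\cH_J=0$ for $K\ne J$.
\item[(P6)] Consistency with PD: $\sum_{K\subseteq J}\cH_K=\E_{\bX_{\setminus J}}$ if $\mu$ is a product measure.
\end{itemize}
By M\"obius inversion, (P6) says that for product measures the method is the Hoeffding decomposition \cite{Hoeffding}:
\begin{equation}\label{eq_hoeffding}
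\cH_J=\prod_{j\in J}(I-\E_j)\prod_{j\notin J}\E_j.
\end{equation}
We will verify the requirements through the following criterion.

\begin{lem}\label{lem_criterion}
Suppose that a method $\{\cK_J\}$ satisfies (P2), (P4), (P6), and $\sum_J\cK_J=I$. Then $\cH_\emptyset:=\E$ and $\cH_J:=(I-\E)\cK_J$ for $J\ne\emptyset$ define an ID.
\end{lem}
\begin{proof}
(P1) and (P2) are immediate. Since $\cK_\emptyset$ maps into the constants, $\sum_J\cH_J=\E+(I-\E)(I-\cK_\emptyset)=I$, and with (P2) this gives (P3). For $J\ne\emptyset$, (P2) gives $\cK_J\E=0$, so (P4) is inherited. (P6) is inherited because the terms \eqref{eq_hoeffding} are already centered.

For (P5), let $g=\cH_J(f)$. If $K\not\subseteq J$, then $\cH_K(g)=0$ by (P2). By (P3) and (P4), $\sum_{K\subset J}\cH_K(g)=0$. If this sum had a nonzero summand, we could take one with $K$ maximal and apply $\cH_K$. That fixes this summand and annihilates all the others, a contradiction.
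\end{proof}

\subsection{Depth and Locality}
A functional $\theta(\mu)$ has \emph{degree} at most $n$ if there is a bounded Borel kernel $\kappa$ with $\theta(\mu)=\E[\kappa(\bX^1,\ldots,\bX^n)]$ for every $\mu$ \cite{Halmos}. For finite $\cX$, this means that $\theta$ is a polynomial of degree at most $n$ on the simplex of distributions. In that case, homogenizing the polynomial shows that exactly one symmetric kernel on $\cX^n$ represents it.

A \emph{contrast} of $\cH_J$ is a functional
\[
\mu\mapsto\cH_J(f)(\bx)-\cH_J(f)(\bx'),\qquad f\in V_D,\quad\bx,\bx'\in\cX.
\]
The \emph{depth} of $\cH_J$ is the least $n$ such that all its contrasts have degree at most $n$. It is infinite if there is no such $n$. The depth of a method is the largest depth of its terms. Contrasts determine a term up to an additive constant, which (P1) then fixes.

We distinguish the following classes of methods.
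\begin{itemize}
\item Fix a reference point $\ba\in\cX$. A \emph{pattern} builds a point $\mathbf z$ by prescribing, for each $j$, whether $z_j$ is $x_j$, $a_j$, or $X_j^i$ for a given $i$. It defines the operator that sends $g$ to $\bx\mapsto\E[g(\mathbf z)]$. A \emph{sampling formula with $n$ draws} is a linear combination, with constant coefficients, of such operators with $i\le n$. Its depth is at most $n$. Under composition, the numbers of draws add.
\item A method is \emph{of sampling type} if every $\cH_J$ is a sampling formula. It is \emph{reference-free} if, in addition, $\ba$ is not used.
\item A method \emph{respects} a Borel product set $Y=\prod_jY_j$ if $\mu(Y)=1$ and $g|_Y=0$ imply $\cH_J(g)|_Y=0$ for all $J$. We call $Y$ a \emph{cube} if every $Y_j$ has exactly two points.
\item A method is \emph{local} if it respects every Borel product set.
\end{itemize}
A local method may recombine the values of different features freely, as PD does. It only may not use a value that a feature never takes in order to explain a point made of values that do occur. A method of sampling type respects every product set containing $\ba$, and a reference-free method is local.

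\begin{lem}\label{lem_restrict}
An ID that respects a cube $Y$ induces an ID on $Y\cong\{0,1\}^d$ whose terms have no larger depth. If the former is local, so is the latter.
\end{lem}
\begin{proof}
Let $\pi:\cX\to Y$ be a coordinatewise Borel retraction. For $\mu(Y)=1$, set $\cH_J^Y(g):=\cH_J(g\circ\pi)|_Y$. Since $Y$ is respected, $\cH_J^Y(h|_Y)=\cH_J(h)|_Y$ for every $h\in V_D$. Composition with $\pi$ preserves the set of variables on which a function depends. The requirements, locality, and the kernels of the contrasts therefore pass to $Y$.
\end{proof}

\section{Theorems}\label{sec_thm}
\begin{thm}\label{thm_five}\leavevmode
\begin{enumerate}
\item[(1)] For every $d$, $\cX$, and $\ba$, there is an ID of sampling type with depth at most five.
\item[(2)] There is an absolute constant $d_0$ such that, for $d\ge d_0$, every ID that respects at least one cube has depth at least five. This includes every ID on $\{0,1\}^d$ and every ID of sampling type.
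\end{enumerate}
\end{thm}

\begin{thm}\label{thm_log}
Let $1\le k\le d$ and $n_k:=\lceil\log_2\min(k+1,d)\rceil$.
\begin{enumerate}
\item[(1)] There is a reference-free ID all of whose terms of order at most $k$ have depth at most $n_k$.
\item[(2)] Every local ID has a term of order at most $k$ with depth at least $n_k$.
\end{enumerate}
In particular, the least depth of a local ID is $\lceil\log_2d\rceil$.
\end{thm}

\begin{proof}[Proof of both theorems]
The first parts are Propositions \ref{prop_shear} and \ref{prop_tree}. The second parts follow from Lemma \ref{lem_restrict} and from (1) and (2) of Proposition \ref{prop_main} below.
\end{proof}

For methods of sampling type, depth is also the exponent of the computational cost. Define the \emph{cost} as the number of values of $f$ needed to compute one contrast exactly, in the worst case, when $\mu$ is the empirical distribution of $N$ observations.

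\begin{cor}
Let every $\cX_j$ be infinite. For fixed $d$ and $N\to\infty$, an ID of sampling type with depth $n$ has cost $\Theta(N^n)$. The least exponent is therefore five among IDs of sampling type if $d\ge d_0$, and $\lceil\log_2d\rceil$ among reference-free IDs.
\end{cor}
\begin{proof}
In each $\cH_J$, merge the patterns that differ only in the numbering of the draws. Discard those with coefficient zero, and those that do not use $\bx$, which cancel in contrasts. Some pattern remains because $\sum_J\cH_J=I$. Let $n^*\le d$ be the largest number of distinct draws in a remaining pattern. The depth is at most $n^*$, and the cost is $O(N^{n^*})$.

Choose $\bx$, $\bx'$, and $N>d$ observations that differ from each other and from $\ba$ in every coordinate. Take a remaining pattern with $n^*$ draws and coefficient $c$, and assign distinct observations $i_1,\ldots,i_{n^*}$ to its draws. No other remaining pattern or assignment gives the resulting point, at $\bx$ or at $\bx'$. If observation $i$ has probability $s_i$, the weight of this point in the contrast is thus $c\,s_{i_1}\cdots s_{i_{n^*}}$. Taking $f$ to be its indicator shows that the depth is $n^*$. Taking $s_i=1/N$ shows that the cost is at least $N(N-1)\cdots(N-n^*+1)$.
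\end{proof}

\begin{rem}
The lower bounds hold all the more if the centering constants must be estimated too. In both constructions, centering takes at most one further draw.
\end{rem}

\begin{rem}
Under dependence, the new IDs are different decompositions from PD-based proper, so they do not speed up the computation of its terms. The constants in the corollary may grow rapidly with $d$, and we make no claim about variance. For methods that condition on the features, such as ALE, a lower bound on depth is not a lower bound on running time.
\end{rem}

\begin{prop}\label{prop_main}
Let $\cX=\{0,1\}^d$, and consider a method satisfying (P2), (P3), and (P4).
\begin{enumerate}
\item[(1)] If it satisfies (P6) and $d\ge d_0$, its depth is at least five.
\item[(2)] If it is local and its terms of order at most $k$ have depth at most $n$, then $\min(k+1,d)\le2^n$.
\item[(3)] If it is PD-based proper (Section \ref{sec_existing}), each term of order $k\ge1$ has depth at least $\min(k,d-1)$.
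\end{enumerate}
\end{prop}

\section{Examples}\label{sec_ex}
\subsection{Existing Decompositions}\label{sec_existing}
Two methods from \cite{IM} show which requirements create the cost. For $J\ne\emptyset$, the RP-based decomposition with fixed representative values $\ba$ has terms $(I-\E)\cR_J^{\ba}$. It has depth zero and satisfies every requirement except (P6). The PD-based naive decomposition has terms $(I-\E)\cN_J$. It has depth one and satisfies every requirement except (P4) and (P5).

The PD-based proper decomposition is the ID defined by
\[
\cH_{\emptyset,\mathrm{PD}}:=\E,\qquad
\cH_{J,\mathrm{PD}}:=\Bigl(I-\sum_{K\subset J}\cH_{K,\mathrm{PD}}\Bigr)\E_{\bX_{\setminus J}}.
\]

\begin{prop}
A term of PD-based proper of order $k\ge1$ has depth exactly $\min(k,d-1)$.
\end{prop}
\begin{proof}
The summand $K=\emptyset$ does not affect contrasts. By induction, $\cH_{J,\mathrm{PD}}$ therefore has the contrasts of a sampling formula with $|J|$ draws. For $J=D$, one draw is saved because $\E_{\bX_{\setminus D}}=I$. For the lower bound, restrict the method to a cube, where it is again PD-based proper, and apply Proposition \ref{prop_main}(3).
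\end{proof}

\subsection{Shear-based Decomposition}
We conjugate the anchored decomposition at $\ba$ by an operator that depends on $\mu$. Conjugation preserves idempotence. The task is to reach \eqref{eq_hoeffding} under independence while both the operator and its inverse use few draws.

Write $\cR_J:=\cR_J^{\ba}$. Let $\cR_{\mathrm{ev}}$ and $\cR_{\mathrm{od}}$ be the sums of the $\cR_J$ over even and odd $|J|$, respectively. Define
\[
\cC_j^{\by}:=\cE_j^{\ba}-\cE_j^{\by},\qquad
\cM_s:=s!\sum_{\substack{S\subseteq D\\|S|=s}}\int\prod_{j\in S}\cC_j^{\by}\,\mu(d\by).
\]
Each $\cM_s$ is a sampling formula with one draw, and $\cM_s=0$ for $s>d$. Let $\sigma_s$ and $\tau_s$ be the Taylor coefficients of the odd functions $\sinh z$ and $\tanh(z/2)$, and set
\begin{align*}
\cS&:=\sum_s\sigma_s\cM_s\cR_{\mathrm{ev}}=\bigl(\cM_1+\tfrac16\cM_3+\cdots\bigr)\cR_{\mathrm{ev}},\\
\cT&:=\sum_s\tau_s\cM_s\cR_{\mathrm{od}}=\bigl(\tfrac12\cM_1-\tfrac1{24}\cM_3+\cdots\bigr)\cR_{\mathrm{od}}.
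\end{align*}
The \emph{shear-based decomposition} is obtained by centering, as in Lemma \ref{lem_criterion}, the operators
\begin{equation}\label{eq_shear}
\cK_J:=(I+\cT)(I+\cS)(I+\cT)\,\cR_J\,(I-\cT)(I-\cS)(I-\cT).
\end{equation}

\begin{prop}\label{prop_shear}
Shear-based is an ID of sampling type with depth at most five.
\end{prop}
\begin{proof}
We have $\cC_j^{\by}\cE_j^{\ba}=0$ and $\cE_j^{\ba}\cC_j^{\by}=\cC_j^{\by}$. Hence $\prod_{j\in S}\cC_j^{\by}$ maps the range of $\cR_J$ into the range of $\cR_{J\setminus S}$ if $S\subseteq J$, and to zero otherwise. For odd $s$, the operator $\cM_s$ therefore changes the parity of the order, so
\begin{equation}\label{eq_parity}
\cS=\cR_{\mathrm{od}}\cS\cR_{\mathrm{ev}},\qquad\cT=\cR_{\mathrm{ev}}\cT\cR_{\mathrm{od}}.
\end{equation}
In particular, $\cS^2=\cT^2=0$. Thus $\cK_J=\cG\cR_J\cG^{-1}$ with $\cG:=(I+\cT)(I+\cS)(I+\cT)$. The $\cK_J$ are consequently idempotents that sum to $I$. Every sampling formula maps each $V_K$ into itself. Applied to $\cG$ and $\cG^{-1}$, this shows that $\cK_J$ maps into $V_J$ and satisfies (P2).

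Each of the six factors around $\cR_J$ in \eqref{eq_shear} uses one draw. By \eqref{eq_parity}, $\cT\cR_J=0$ for even $|J|$, and $\cR_J\cT=0$ for odd $|J|$. One factor can therefore always be deleted, which leaves five draws.

It remains to check (P6). Let $\mu$ be a product measure, and put $\cC_j:=\cE_j^{\ba}-\E_j$ and $\cM:=\sum_j\cC_j$. The $\cC_j$ commute and have square zero, so
\[
\cM_s=s!\sum_{|S|=s}\prod_{j\in S}\cC_j=\cM^s.
\]
Put $\sigma:=\sinh\cM$, $\tau:=\tanh(\cM/2)$, and $\gamma:=\cosh\cM$. These are finite sums, and they satisfy $I+\sigma\tau=\gamma$ and $\tau(I+\gamma)=\sigma$. The three factors of $\cG$ act successively as follows:
\begin{align*}
g&\mapsto g\mapsto g+\sigma g\mapsto\gamma g+\sigma g
&&\text{if }g=\cR_{\mathrm{ev}}g,\\
g&\mapsto g+\tau g\mapsto\gamma g+\tau g\mapsto\gamma g+\sigma g
&&\text{if }g=\cR_{\mathrm{od}}g.
\end{align*}
Hence $\cG=\gamma+\sigma=\exp\cM=\prod_j(I+\cC_j)$. Finally,
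\[
(I+\cC_j)\cE_j^{\ba}(I-\cC_j)=\cE_j^{\ba}-\cC_j=\E_j,
\]
so $\cG\cR_J\cG^{-1}$ is the operator in \eqref{eq_hoeffding}. Lemma \ref{lem_criterion} completes the proof.
\end{proof}

\begin{rem}
The factorization of $\exp\cM$ is the hyperbolic form of the familiar factorization of a rotation into three shears \cite{Paeth}, and the even--odd splitting resembles the lifting scheme for wavelets \cite{DS}. Conjugation by products of square-zero perturbations of the identity is a standard way to obtain polynomial families of idempotents; see \cite{Esterle}. The additional observation here is that, under independence, a whole power series in $\cM$ is a single average.
\end{rem}

\subsection{Tree-based Decomposition}
Without a reference point, we use the truncations
\[
\cP_k:=\sum_{|J|\le k}\cN_J,\qquad\cP_0=\E.
\]
Each is a reference-free sampling formula with one draw. By the properties of $\cN_J$, the operator $\cP_k$ is a projection onto $V_{\le k}$. We isolate each order by a binary search with these projections.

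Take a binary tree whose leaves are $1,\ldots,d$ from left to right. The \emph{cut} at an internal node is the largest leaf of its left subtree. On the path from the root to leaf $k$, let $l_1<\cdots<l_p$ be the cuts at the right turns, and let $r_1>\cdots>r_q$ be the cuts at the left turns. With $l_0:=0$, we have $l_p=k-1$. Also, $r_q=k$ if $k<d$, and $q=0$ if $k=d$. Put
\[
\cA_k:=(I-\cP_{l_0})(I-\cP_{l_1})\cdots(I-\cP_{l_p}).
\]
The \emph{tree-based decomposition} is given by $\cH_\emptyset:=\E$, $\cH_D:=\cA_d$, and
\begin{equation}\label{eq_tree}
\cH_J:=\cA_k\,\cN_J\,\cP_{r_{q-1}}\cdots\cP_{r_1}\qquad(1\le|J|=k<d).
\end{equation}

\begin{prop}\label{prop_tree}
Tree-based is a reference-free ID. The depth of a term of order $k\ge1$ is at most the distance from the root to leaf $k$. A suitable tree gives Theorem \ref{thm_log}(1).
\end{prop}
\begin{proof}
The last factor of $\cA_k$ annihilates $V_{\le k-1}$, and $\cA_k-I$ maps into $V_{\le k-1}$. Hence
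\begin{equation}\label{eq_Ak}
\cA_k^2=\cA_k,\qquad\cA_k\cP_k=\cA_k\sum_{|J|=k}\cN_J.
\end{equation}
In particular, $\cH_D=\cA_d\cN_D$, which is \eqref{eq_tree} with no factors on the right. All factors preserve every $V_K$, so $\cH_J$ maps into $V_J$ and satisfies (P2). For $g\in V_J$, we have $\cP_{r_i}g=g$ and $\cN_Jg-g\in V_{\le k-1}$, so $\cH_Jg=\cA_kg$. Therefore $\cH_J^2=\cA_k\cH_J=\cH_J$.

To compute the sum of the terms, attach the pair $(I-\E,I)$ to the root. If a node with cut $c$ carries $(\cA,\cB)$, attach $(\cA,\cP_c\cB)$ to its left child and $(\cA(I-\cP_c),\cB)$ to its right child. The products of the two new pairs sum to $\cA\cB$. By \eqref{eq_Ak}, the product at leaf $k$ is $\sum_{|J|=k}\cH_J$. Thus $\sum_{J\ne\emptyset}\cH_J=I-\E$.

For a product measure, the $\cN_J$ are the operators \eqref{eq_hoeffding}. Then $\cP_{l_i}\cN_J=0$ and $\cN_J\cP_{r_i}=\cN_J$, so $\cH_J=\cN_J$ and (P6) holds. Lemma \ref{lem_criterion} now applies, and the terms are already centered.

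The first factor $I-\E$ of $\cA_k$ does not affect contrasts, and the remaining factors use $p+q$ draws. For Theorem \ref{thm_log}(1) with $k=d$, take a balanced tree. For $k<d$, take a balanced tree with $k+1$ leaves and replace its last leaf by any tree on $k+1,\ldots,d$.
\end{proof}

\begin{rem}
For $d\ge4$ and $k=3$, the terms of orders one, two, and three are
\[
(I-\E)\cN_J\cP_2,\qquad(I-\E)(I-\cP_1)\cN_J,\qquad(I-\E)(I-\cP_2)\cN_J.
\]
All have depth at most two, whereas PD-based proper needs depth three.
\end{rem}

\section{Proof}\label{sec_proof}
We now prove Proposition \ref{prop_main}. Throughout, $\cX=\{0,1\}^d$ and (P2)--(P4) hold. We use two classical theorems in the following forms \cite{GRS}.
\begin{itemize}
\item Ramsey's theorem: given $\ell$ and a number of colors, every coloring of the subsets of a sufficiently large finite set admits an $\ell$-element set on whose subsets the color depends only on the cardinality.
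\item Van der Waerden's theorem: given a number of colors, every coloring of a sufficiently long interval of integers contains a monochromatic arithmetic progression of six distinct terms.
\end{itemize}

\subsection{Matrix Form of a Decomposition}
The monomials $x^K:=\prod_{j\in K}x_j$ form a basis of $V_D$. The moments $m_S:=\E(x^S)$, $S\ne\emptyset$, are affine coordinates on the simplex of distributions, and $m_\emptyset=1$. A polynomial identity on the simplex holds for all real vectors $m=(m_S)_{S\ne\emptyset}$.

By (P2), $\cH_J(x^L)=0$ unless $J\subseteq L$. By (P3), $p_J:=\cH_J(x^J)$ is $x^J$ plus a combination of monomials $x^K$ with $K\subset J$. Let $\lambda_J(f)$ be the coefficient of $x^J$ in $\cH_J(f)$. Applying $\cH_J$ to the monomial expansion of $\cH_J(f)$, and using (P2) and (P4), gives
\begin{equation}\label{eq_rankone}
\cH_J(f)=\lambda_J(f)\,p_J.
\end{equation}

Let $A_{K,J}$ be the coefficient of $x^K$ in $p_J$, and let $B_{J,L}:=\lambda_J(x^L)$. Both matrices have unit diagonal, and an entry vanishes unless its row index is a subset of its column index. Since $\sum_J\cH_J=I$, we have $AB=I$ and hence $BA=I$. By triangularity, the submatrices indexed by any interval $\{J:K\subseteq J\subseteq L\}$ are also inverse to each other.

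The coefficient of $x^K$ in $\cH_J(x^L)$ is $A_{K,J}B_{J,L}$. For $K\ne\emptyset$, this coefficient is a linear combination of contrasts. Thus, if $\cH_J$ has depth at most $n$, then
\begin{equation}\label{eq_degree}
A_{K,J}B_{J,L}\text{ is a polynomial in $m$ of degree at most $n$}
\quad(\emptyset\ne K\subseteq J\subseteq L).
\end{equation}
The cases $L=J$ and $K=J$ show that both factors are polynomials. When they are nonzero, their degrees add.

\begin{lem}\label{lem_linear}
Suppose that the method has finite depth. Let $K,S_1,\ldots,S_h$ be pairwise disjoint nonempty subsets of $D$. Put $J_T:=K\cup\bigcup_{i\in T}S_i$ for $T\subseteq[h]$, and $J:=J_{[h]}$.
\begin{enumerate}
\item[(a)] If $B_{J_T,L}=m_{L\setminus J_T}$ for all $T$ and all $L\supseteq J_T$, then $\deg A_{K,J}\ge h$.
\item[(b)] If $A_{L,J_T}=(-1)^{|J_T\setminus L|}m_{J_T\setminus L}$ for all $T$ and all $K\subseteq L\subseteq J_T$, then $\deg B_{K,J}\ge h$.
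\end{enumerate}
\end{lem}
\begin{proof}
Set $m_{S_1}=\cdots=m_{S_h}=z$, and set all other moments with nonempty index to zero. In case (a), the $(J_T,J)$ entry of $BA=I$ gives
\[
A_{J_T,J}=-z\sum_{i\notin T}A_{J_{T\cup\{i\}},J}\qquad(T\ne[h]).
\]
Hence $A_{K,J}=h!\,(-z)^h$. In case (b), the $(K,J_T)$ entry gives
\[
B_{K,J_T}=-z\sum_{i\in T}(-1)^{|S_i|}B_{K,J_{T\setminus\{i\}}}\qquad(T\ne\emptyset).
\]
Hence $B_{K,J}=(-1)^{|J\setminus K|}h!\,(-z)^h$.
\end{proof}

\subsection{An Obstruction in the Boolean Lattice}
Let $\mathcal I_r$ be the algebra of real matrices $F$ indexed by the subsets of $[r]$, with $F_{K,J}=0$ unless $K\subseteq J$. Let $M\in\mathcal I_r$ have entry one where $J$ is $K$ with one element added, and zero elsewhere. Write $\{F,F'\}:=FF'+F'F$.

\begin{lem}\label{lem_obstruction}
If $r$ is sufficiently large, there are no $W,U\in\mathcal I_r$ with
\begin{equation}\label{eq_clifford}
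\{M,W\}=\{M,U\}=\{W,U\}=0,\qquad W^2=M^4,\qquad U^2=M^8.
\end{equation}
\end{lem}
\begin{proof}
Let $\nu_j$ be the diagonal matrix that indicates $j\in J$. Let $\delta_j$ have ones exactly at the positions $(J\setminus\{j\},J)$ with $j\in J$. Matrices with different subscripts commute, and
\[
\nu_j^2=\nu_j,\qquad\delta_j\nu_j=\delta_j,\qquad\nu_j\delta_j=\delta_j^2=0,\qquad M=\sum_j\delta_j.
\]
The products $\nu^S\delta^T:=\prod_{j\in S}\nu_j\prod_{j\in T}\delta_j$ with $S\cap T=\emptyset$ form a basis of $\mathcal I_r$. Call $S\cup T$ the \emph{support} of this basis element and $|T|$ its \emph{drop}. The drop is a grading of $\mathcal I_r$. A product of two basis elements is either zero or a basis element supported on the union of their supports.

Let $\varepsilon$ be the diagonal matrix with entries $(-1)^{|J|}$. Then $\varepsilon F=(-1)^sF\varepsilon$ for $F$ of drop $s$. Suppose that \eqref{eq_clifford} holds. Then $\varepsilon W$ and $\varepsilon U$ commute with $M$, and so do their graded components. Let $\mathcal F$ be the list of their ten components of drop at most four.

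\emph{Supports are small.} We have
\[
M\nu^S\delta^T-\nu^S\delta^TM=\sum_{j\in S}\nu^{S\setminus\{j\}}\delta^{T\cup\{j\}}.
\]
On the span of the basis elements with support $Q$ and drop $s$, this commutator is the map $\mathsf u$ that sends an $s$-subset of $Q$ to the sum of the $(s+1)$-subsets of $Q$ containing it. Let $\mathsf d$ be the analogous map to $(s-1)$-subsets. Comparing matrix entries gives the standard identity
\[
\|\mathsf u\varphi\|^2=\|\mathsf d\varphi\|^2+(|Q|-2s)\|\varphi\|^2.
\]
Thus $\mathsf u$ is injective for $|Q|>2s$. Consequently, the members of $\mathcal F$ involve only supports of size at most eight.

\emph{Removing cancellation.} For $F=\sum c_{S,T}\nu^S\delta^T$ and $Q\subseteq[r]$, put
\[
F[Q]:=\sum_{S\subseteq Q}c_{S,Q\setminus S}\prod_{j\in S}\xi_j.
\]
Choose $\xi\in\mathbb R^r$ outside finitely many hypersurfaces, so that for $F\in\mathcal F$ we have $F[Q]\ne0$ whenever a basis element with support $Q$ occurs in $F$. Color $Q$ by the ten signs of the numbers $F[Q]$, $F\in\mathcal F$, each sign being $+$, $-$, or $0$. If $r$ is large, Ramsey's theorem gives a set $\Omega$ of size $16$ on whose subsets the color depends only on the cardinality.

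Restrict all matrices to the subsets of $\Omega$. This is an algebra homomorphism that deletes the basis elements not supported in $\Omega$, so \eqref{eq_clifford} remains true. Suppose that $F,F'\in\mathcal F$, possibly equal, are nonzero after restriction. Let $w,w'\le8$ be the largest sizes of their supports. For $Q\subseteq\Omega$ of size $w+w'$, only disjoint supports contribute, and
\[
(FF')[Q]=(F'F)[Q]=\sum_{\substack{Q_1\subseteq Q\\|Q_1|=w}}F[Q_1]\,F'[Q\setminus Q_1].
\]
The summands are nonzero and all have the same sign. Hence
\begin{equation}\label{eq_nonzero}
\{F,F'\}\ne0,\quad\text{and in particular}\quad F^2\ne0.
\end{equation}

\emph{The contradiction.} We continue to work on $\Omega$, where $M^8\ne0$. Let $F$ be the nonzero component of $\varepsilon W$ of least drop $s$. Since $W^2=M^4$, we have $s\le2$. The component of $W^2$ of drop $2s$ is $(-1)^sF^2$, which is nonzero by \eqref{eq_nonzero}. Therefore $s=2$. In the same way, the lowest nonzero component $F'$ of $\varepsilon U$ has drop four. Both drops are even, so the component of $\{W,U\}$ of drop six is $\{F,F'\}$. It is nonzero by \eqref{eq_nonzero}, contrary to \eqref{eq_clifford}.
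\end{proof}

\subsection{Proof of Proposition \ref{prop_main}}
\paragraph{(1)}
Fix $r$ as in Lemma \ref{lem_obstruction}. Suppose that (P6) holds and that the depth is at most four. We use only index sets that contain the feature $d$, and for these we put
\[
\alpha_J:=\max_{d\in K\subseteq J}\deg A_{K,J},\qquad
\beta_J:=\max_{L\supseteq J}\deg B_{J,L}.
\]
By \eqref{eq_degree}, $\alpha_J+\beta_J\le4$. For independent features with means $t_j$, we have $m_S=t^S:=\prod_{j\in S}t_j$, and \eqref{eq_hoeffding} gives
\begin{equation}\label{eq_product}
A_{K,J}=(-1)^{|J\setminus K|}t^{J\setminus K},\qquad B_{J,L}=t^{L\setminus J}\qquad(K\subseteq J\subseteq L).
\end{equation}

\emph{Finding an interval on which $A$ and $B$ are quadratic.}
The monomials $t^S$ are linearly independent, so an affine function of $m$ is determined by its values on product measures. By \eqref{eq_product}, $\beta_J\le1$ therefore forces $B_{J,L}=m_{L\setminus J}$ for all $L\supseteq J$. Likewise, $\alpha_J\le1$ forces $A_{K,J}=(-1)^{|J\setminus K|}m_{J\setminus K}$ whenever $d\in K\subseteq J$.

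Color $J$ red if $\beta_J\le1$, blue if $\beta_J\ge2$ and $\alpha_J\le1$, and white otherwise. A white set has $\alpha_J=\beta_J=2$. All degrees are at most four, so by Lemma \ref{lem_linear} no family $\{J_T\}_{T\subseteq[5]}$ with $d\in K$ is entirely red or entirely blue.

Let $\ell$ be large in terms of $r$, and let $d$ be large in terms of $\ell$. This choice defines $d_0$. Ramsey's theorem gives $D'\subseteq D\setminus\{d\}$ of size $\ell$ such that the color of $\{d\}\cup S$, for $S\subseteq D'$, depends only on $|S|$. Divide the sizes $0,\ldots,\ell$ into blocks of $r+1$ consecutive integers, discarding any remainder.

Suppose that every block contains a size that is not white. Label each block by the position and color of one such size. Van der Waerden's theorem gives six equally spaced blocks with the same label, and hence sizes $b,b+g,\ldots,b+5g$ that are all red or all blue. Choose $K$ to consist of $d$ and $b$ elements of $D'$, and choose disjoint sets $S_1,\ldots,S_5\subseteq D'\setminus K$ of size $g$. This is a family of the kind just excluded.

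Some block is therefore entirely white. It yields an interval of white sets that is isomorphic to the lattice of subsets of $[r]$. Restricted to this interval, $A(m)$ and $B(m)$ are mutually inverse elements of $\mathcal I_r$ whose entries have degree at most two.

\emph{Excluding a quadratic matrix with a quadratic inverse.}
By \eqref{eq_product}, $A(0)=B(0)=I$. Write
\[
B=I+B_1+\tfrac12(B_1^2+Z),
\]
where $B_1$ is linear in $m$ and $Z$ is homogeneous of degree two. The parts of $BA=I$ of degrees one and two give $A=I-B_1+\frac12(B_1^2-Z)$. The part of degree three shows that $Z$ anticommutes with $B_1$, so it commutes with $B_1^2$. Together with the part of degree four, we obtain
\begin{equation}\label{eq_quadratic}
\{B_1,Z\}=0,\qquad Z^2=B_1^4.
\end{equation}

Let $e_s$ be the vector with $m_S=1$ for $|S|=s$ and all other coordinates zero. Independent features with common mean $t$ have $m=te_1+t^2e_2+\cdots$, and there $B=\exp(tM)$ by \eqref{eq_product}. Comparing the coefficients of $t$ and $t^2$ gives
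\[
B_1(e_1)=M,\qquad Z(e_1)=B_1(-2e_2).
\]
Put $W:=Z(e_1)$ and $U:=Z(-2e_2)$. On the plane $m=ue_1-2ve_2$, we then have
\[
B_1=uM+vW,\qquad Z=u^2W+uvZ'+v^2U
\]
for some $Z'\in\mathcal I_r$. The coefficients of $u^3$, $uv^2$, and $v^3$ in the first equation of \eqref{eq_quadratic} give
\[
\{M,W\}=0,\qquad\{M,U\}+\{W,Z'\}=0,\qquad\{W,U\}=0.
\]
In particular, $B_1^4=(u^2M^2+v^2W^2)^2$. The coefficients of $u^4$, $u^3v$, and $v^4$ in the second equation then give
\[
W^2=M^4,\qquad\{W,Z'\}=0,\qquad U^2=W^4=M^8.
\]
Thus $W$ and $U$ satisfy \eqref{eq_clifford}, contradicting Lemma \ref{lem_obstruction}.

\paragraph{(2)}
Suppose that $2^n<\min(k+1,d)$. Choose a set $L$ of $2^n+1$ features. Name one of them $j_*$, and name the others $j_T$ for $T\subseteq[n]$. Every proper subset of $L$ has at most $k$ elements. Let $\bx=(1,\ldots,1)$, and let $\bx'$ differ from $\bx$ only in coordinate $j_*$. Put
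\[
u_J:=p_J(\bx)-p_J(\bx'),\qquad v_J:=B_{J,L}.
\]
Decomposing $x^L$ by \eqref{eq_rankone} and comparing its values at $\bx$ and $\bx'$ gives
\begin{equation}\label{eq_one}
\sum_{j_*\in J\subseteq L}u_Jv_J=1\qquad\text{for every }\mu.
\end{equation}
For $J\subset L$, \eqref{eq_degree} shows that $u_J$ and $v_J$ are polynomials whose product has degree at most $n$. The same holds for $J=L$ by \eqref{eq_one}, since $v_L=1$. Discard the summands that vanish identically. For each remaining $J$, let $h_J:=\deg u_J$, so that $\deg v_J\le n-h_J$. Let $\kappa_J$ and $\kappa'_J$ be the symmetric kernels of $u_J$ and $v_J$ with $h_J$ and $n-h_J$ arguments, respectively. By uniqueness of symmetric kernels, \eqref{eq_one} implies
\begin{equation}\label{eq_kernel}
\sum_J\binom{n}{h_J}^{-1}\sum_{\substack{T\subseteq[n]\\|T|=h_J}}
\kappa_J\bigl((\by^i)_{i\in T}\bigr)\,\kappa'_J\bigl((\by^i)_{i\notin T}\bigr)=1
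\end{equation}
for all $\by^1,\ldots,\by^n\in\cX$.

Locality has two consequences for a feature $j\in L\setminus\{j_*\}$.
\begin{itemize}
\item Let $j\in J$ and $X_j=1$ almost surely. The function $(x_j-1)x^{J\setminus\{j\}}$ vanishes on the face $\{x_j=1\}$, and $\cH_J$ maps it to $p_J$. So $p_J$ vanishes on that face, which contains $\bx$ and $\bx'$. Hence $u_J=0$.
\item Let $j\notin J$ and $X_j=0$ almost surely. The function $x^L$ vanishes on the face $\{x_j=0\}$, and hence so does $v_Jp_J$. Since $p_J$ is nonzero and does not depend on $x_j$, we get $v_J=0$.
\end{itemize}
Apply uniqueness of symmetric kernels on these faces. If $j\in J$, then $\kappa_J$ vanishes when all its arguments have $j$th coordinate one. If $j\notin J$, then $\kappa'_J$ vanishes when all its arguments have $j$th coordinate zero. This includes kernels with no arguments, which are constants.

Now choose $\by^1,\ldots,\by^n$ so that $y^i_{j_T}=1$ exactly when $i\in T$. In the summand of \eqref{eq_kernel} indexed by $J$ and $T$, the first factor vanishes if $j_T\in J$, and the second vanishes if $j_T\notin J$. The left-hand side is zero, a contradiction.

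\paragraph{(3)}
For PD-based proper and $J\subseteq L$, the coefficient of $x^J$ in $\cH_{J,\mathrm{PD}}(x^L)$ is the same as in $\E_{\bX_{\setminus J}}(x^L)$. Thus $B_{J,L}=m_{L\setminus J}$. Let $|J|=k$ and $j\in J$. Lemma \ref{lem_linear}(a), with $K=\{j\}$ and the singletons of $J\setminus\{j\}$, gives $\deg A_{\{j\},J}\ge k-1$. The entry $B_{J,D}$ has degree one if $J\ne D$, and equals one if $J=D$. The claim follows from \eqref{eq_degree}.\qed

\begin{rem}
The use of one feature for each subset of the draws in (2) was suggested by the product over subset sums in Stroh's theorem on perpetuants; see \cite{KP}. No result from that theory is used.
\end{rem}

\section{Conclusion}\label{sec_concl}
The ID requirements do not force one nested average per order of interaction. With a fixed reference point, five averages determine every term up to its centering constant. For large $d$, four do not suffice for binary features or for methods of sampling type. Among local methods, the optimal number is $\lceil\log_2d\rceil$, so a reference point gives a strict improvement for every $d\ge33$.

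Several questions remain open. Our $d_0$ comes from Ramsey theory and is very large, and we have not determined the unrestricted optimum below it. We do not know whether the centering constants can also be obtained from five draws, or whether Theorem \ref{thm_five}(2) holds on larger feature spaces for methods that respect no cube. For applications, the main question is how much variance a reduction in depth must cost.

\end{document}
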